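# Smoothed Stability and Tractability of Convex-Risk Stackelberg Games with a Fixed Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Stackelberg game with convex-risk utilities, the optimistic equilibrium need not be inducible, and its value is NP-hard to approximate. We show that a small random perturbation of the follower's payoffs makes this value both stable and computable when the number $K$ of environmental states is fixed. The two convex-risk utilities are arbitrary. Suppose that the follower's payoffs are independent, with densities at most $\phi$. With probability at least $1-\epsilon$, the leader's optimal utility against every continuous $\eta$-optimal response rule is within $\epsilon$ of the exact optimistic value, where $1/\eta$ is polynomial in the number of actions, $\phi$, and $1/\epsilon$. Given evaluation oracles for the utilities, an algorithm polynomial in the same quantities finds, with the same probability, a strategy pair within distance $\epsilon$ of an $\epsilon$-optimal pair in which the follower responds exactly. Both restrictions are needed for tractability. Without perturbation, approximation is NP-hard with two states. With $K$ unbounded, no such algorithm exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

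## 1 Introduction

Two classical facts support the use of optimistic Stackelberg equilibrium. It can be computed in polynomial time [4], and in generic games its value does not depend on how the follower breaks ties [17]. Sinha [13] introduced Convex Utility Stackelberg Games (CUSGs), in which payoffs depend on a random state and each player evaluates its reward with a convex-risk utility. A follower may then mix in order to hedge. Sinha shows that the optimistic value is NP-hard to approximate, and that the response on which it relies may not be inducible.

The approximation guarantee in [13] requires a unique follower response at every commitment. Uniqueness is derived from an affine independence assumption and a strict concavity condition that excludes CVaR and mean-semideviation. The guarantee also assumes that a gradient method reaches a global optimum. Two questions remain for general convex-risk utilities. Does the optimistic value describe what a leader can obtain when it is not inducible? Can it be computed efficiently on typical instances?

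We answer both for a fixed number of states, in the smoothed model where an adversary designs the game and the follower's payoffs are then slightly randomized. We assume no smoothness, strict concavity, or law invariance, and our constants do not depend on the utilities.

Our structural result (Theorem 1) says that, with high probability, *all continuous models of a follower who is optimal up to an inverse-polynomial tolerance give the leader nearly the exact optimistic value*. These models include entropy regularization and small private payoff shocks. The result covers open sets of games in which the pessimistic value is far below the optimistic one.

Our computational result (Theorem 2) is a *smoothed fully polynomial approximation scheme for the exact optimistic value*, given evaluation oracles for the utilities. The degree of the polynomial depends on $K$ and is large, so this is a complexity result rather than a practical method. Propositions 1 and 2 show that neither the perturbation nor the bound on $K$ can be dropped.

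The proof has two main steps. A fixed-point argument shows that the leader can steer the follower to a chosen near-optimal mixture, unless a specific degeneracy occurs in a subgame of constant size. A covering argument from convex geometry shows that this degeneracy is rare, uniformly over all convex-risk utilities. The second step takes the place of Sard's theorem, which is unavailable because the utilities need not be differentiable.

## 2 Related Work

**Tie-Breaking and Stability.** Von Stengel and Zamir [17] prove that the optimistic and pessimistic values of generic bimatrix games coincide. Bulinski et al. [3] show that a mixed optimal commitment nevertheless generically admits a harmful alternative response. Gan et al. [8] study commitment against adversarial approximate responses. In CUSGs the two values can differ on an open set (Example 1), so a different justification is needed. Ours is closer to essential equilibria [18] and Harsanyi's purification [9], which are qualitative results about Nash equilibria. Generic properties of smoothing methods have been studied for bilevel programs with smooth data [2], and regularization of composite lower-level problems is studied in [14]. Our bounds are polynomial in the game size and uniform over nonsmooth utilities.

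**Computation of Stackelberg Equilibria.** The closest work is [13]. To our knowledge, no polynomial-time guarantee was known for the exact optimistic value under general convex-risk utilities, even with two states. Smoothed analysis is due to Spielman and Teng [15]. We use the bounded-density model of Beier and Vöcking [1], and Lemma 1 is in the spirit of their gap estimates. Kelner and Nikolova [10] give a smoothed algorithm for a different low-rank nonconvex problem. Proposition 1 uses two known ideas: a single product of variables can cause NP-hardness [11], and one scalar can encode a Boolean assignment [16].

**Convex Geometry.** Ewald, Larman, and Rogers [5] show that the segments in the boundary of a convex body have few directions. Fu, Pokorný, and Rataj [7] refine this to pairs of directions and normals. Lemma 3 adapts the Macbeath-region covering of [5], and the first case of Lemma 4 is a parametric counterpart of these results.

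## 3 Preliminaries and Model

**Convex-Risk Utilities.** A convex-risk utility on $K$ states is a concave, nondecreasing function $\rho:\mathbb R^K\to\mathbb R$ with $\rho(0)=0$ and $\rho(z+t\mathbf 1)=\rho(z)+t$. It is 1-Lipschitz in the maximum norm. We write $|\cdot|$ for the Euclidean norm and $\operatorname{osc}_{i\in I}w_i=\max_{i\in I}w_i-\min_{i\in I}w_i$.

**The Game.** We use the model of [13]. The leader and follower have action sets $A_L,A_F$ of sizes $n_L,n_F$, and $n=n_L+n_F$. Player $\nu$ has payoffs $u_\nu(i,j\mid\xi_k)\in[0,1]$. Mixed strategies $x,y$ give
$$g_{\nu,k}(x,y)=\sum_{i,j}x_iy_j\,u_\nu(i,j\mid\xi_k),\qquad U_\nu(x,y)=\rho_\nu(g_\nu(x,y)).$$
Each $U_\nu$ takes values in $[0,1]$ and is 1-Lipschitz in $\ell_1$ in each strategy. Let $BR_\eta(x)$ be the set of responses within $\eta$ of the follower's optimum, and let
$$V_\eta=\max\{U_L(x,y):x\in\Delta(A_L),\ y\in BR_\eta(x)\}.$$
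The optimistic value is $V^+=V_0$.

**Definition 1 (Smoothed game).** A CUSG is *$\phi$-smoothed*, for $\phi\ge1$, if $\rho_L,\rho_F,u_L$ are fixed and the numbers $u_F(i,j\mid\xi_k)$ are independent random variables in $[0,1]$ with densities at most $\phi$.

For example, each follower payoff may be uniform on an adversarially chosen interval of length $1/\phi$.

Because the utilities are arbitrary, $K$ may also count risk factors. Suppose that payoffs have the form $\sum_{k\le K}f_k(\xi)v_\nu(i,j,k)$, with $f(\xi)\in\Delta_K$ and $v_\nu\in[0,1]$, over any number of samples $\xi$. Then $z\mapsto\rho_\nu(\sum_k z_kf_k)$ is a convex-risk utility on $\mathbb R^K$. Our results apply when the loadings $v_F$ are smoothed.

**Duality.** Write $g=g_F$ and $u(x,y,q)=q\cdot g(x,y)$. We extend $u$ trilinearly and identify actions with unit vectors. Define
$$\alpha(q)=\max_{z\in[0,1]^K}\{\rho_F(z)-q\cdot z\},\qquad \rho(z)=\min_{q\in\Delta_K}\{q\cdot z+\alpha(q)\}.$$
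The function $\alpha$ is convex and 1-Lipschitz in $\ell_1$. On $[0,1]^K$ we have $\rho\ge\rho_F$ by definition. The reverse inequality holds because $\alpha$ is at most the penalty in the usual dual representation of $\rho_F$ [6]. Hence $U_F=\rho\circ g$.

Let $D(z,q)=q\cdot z+\alpha(q)-\rho(z)\ge0$. This function is convex in each argument, 2-Lipschitz in $z$ in the maximum norm, and unchanged when a multiple of $\mathbf 1$ is added to $z$. The follower's duality gap is
$$
\begin{aligned}
\Gamma(x,y,q)&=\alpha(q)+\max_j u(x,j,q)-U_F(x,y)\\
&=\sum_j y_j\Big(\max_{j'}u(x,j',q)-u(x,j,q)\Big)+D(g(x,y),q).
\end{aligned}\tag{1}
$$
By the minimax theorem, $\min_q\Gamma(x,y,q)=\max_{y'}U_F(x,y')-U_F(x,y)$. The set $Q(x)$ of minimizers does not depend on $y$. It is nonempty and convex, and $Q$ has closed graph.

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $K$. An unindexed $C$ may change from line to line.

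## 4 Equilibrium and Stability

**Definition 2 (Response rule).** An *$\eta$-response rule* is a correspondence $R$ from $\Delta(A_L)$ to $\Delta(A_F)$ with closed graph and nonempty convex values, such that $R(x)\subseteq BR_\eta(x)$ for all $x$. Its value is
$$V(R)=\max\{U_L(x,y):x\in\Delta(A_L),\ y\in R(x)\}.$$

The exact correspondence $BR_0$ is a response rule, and so is every continuous selection from $BR_\eta$. Three examples are of particular interest.

1. *Entropy regularization.* The maximizer $y_\tau(x)$ of $U_F(x,y)+\tau\mathcal H(y)$, with $\mathcal H$ the Shannon entropy, is a continuous rule with $\eta=\tau\log n_F$.
2. *Private shocks.* The follower maximizes $U_F(x,y)+\zeta\cdot y$, where $\zeta$ has a density on $[-\eta/2,\eta/2]^{n_F}$. At each $x$ the response is almost surely unique, so its mean is continuous in $x$. The mean lies in $BR_\eta(x)$ by concavity.
3. *Misspecification.* The follower responds exactly in another CUSG whose follower utility is uniformly within $\eta/2$ of $U_F$.

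The next example shows that smoothing does not restore inducibility. It also shows that discontinuous selections must be excluded.

**Example 1 (Noninducibility survives smoothing).** Let $K=n_L=n_F=2$. The follower maximizes the mean reward, and its payoffs in both states are entrywise within $1/4$ of the identity matrix. The leader has $g_L(x,y)=(y_1,y_2)$ and $\rho_L(z)=\min\{z_1,z_2\}$. Some commitment makes the follower indifferent, so $V^+=1/2$. Every commitment has a pure best response, so the pessimistic value is $0$.

**Theorem 1 (Smoothed stability).** For every $K$ there is an integer $C_K$ with the following property. Consider a $\phi$-smoothed CUSG with $K$ states and arbitrary convex-risk utilities. Let $\epsilon\in(0,1/2]$, $N=\lceil n\phi/\epsilon\rceil$, and $\eta=N^{-C_K}$. With probability at least $1-\epsilon$,
$$|V(R)-V^+|\le\epsilon\qquad\text{for all $\eta$-response rules }R.$$

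The rules may depend on the realized payoffs. The theorem also has a consequence for individual games with any number of states.

**Corollary 1 (Almost every game).** Fix $n_L,n_F,K,\rho_L,\rho_F$, and $u_L$. For Lebesgue-almost every $u_F$ and all sufficiently small $\eta$, every $\eta$-response rule satisfies $|V(R)-V^+|\le 2n\,\eta^{1/C_K}$. In particular, $\max_xU_L(x,y_\tau(x))$ converges to $V^+$ at a Hölder rate as $\tau\to0$.

Thus, for almost every game, the smoothed objective of [13] has the correct limiting value without either uniqueness condition.

We prove Theorem 1 in three steps. The first reduces attention to a constant number of follower actions, with all other actions worse by a margin.

**Definition 3 (Certificate).** Let $J\subseteq A_F$ with $1\le|J|\le2K+1$. A *$(J,s,\eta)$-certificate* is a triple $(x,y,q)\in\Delta(A_L)\times\Delta(J)\times\Delta_K$ such that
$$\alpha(q)+u(x,j,q)+s\,\mathbf 1_{\{j\notin J\}}\le U_F(x,y)+\eta\qquad\text{for all }j\in A_F.\tag{2}$$

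**Lemma 1 (A margin costs little).** Fix $s,\eta,\epsilon\in(0,1]$. With probability at least $1-8Kn^{2K+3}\phi s/\epsilon$, a $\phi$-smoothed game has a $(J,s,\eta)$-certificate, for some $J$, with $U_L(x,y)\ge V_\eta-\epsilon/4$.

The second step identifies what can prevent the leader from realizing a certificate. There must be two distant near-optimal responses that no small change in the commitment separates to first order. Put $a_0=(2K+1)K$.

**Definition 4 (Obstruction and regularity).** A *$(\delta,r)$-obstruction* on $(I,J)$ consists of $x\in\Delta(I)$, $y,y'\in\Delta(J)$, and $q,q'\in\Delta_K$ with $|y-y'|\ge r$ such that, for all $\tilde y\in\{y,y'\}$ and $\tilde q\in\{q,q'\}$,
$$\operatorname{osc}_{j\in J}u(x,j,\tilde q)\le\delta,\tag{O1}$$
$$D(g(x,\tilde y),\tilde q)\le\delta,\tag{O2}$$
$$\operatorname{osc}_{i\in I}\big[u(i,y',q)-u(i,y,q')\big]\le\delta.\tag{O3}$$
A game is *$(\delta,r)$-regular* if the following hold for all $J$ with $|J|\le2K+1$.

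- (R1) If $|I|\le a_0$, there is no $(\delta,r)$-obstruction on $(I,J)$.
- (R2) If $|I|=a_0+1$, no $y,y'\in\Delta(J)$ with $|y-y'|\ge r$ and $q,q'\in\Delta_K$ satisfy (O3).

**Lemma 2 (Steering).** There is a constant $C_0\ge1$, depending only on $K$, for which the following holds. Let $\delta,r,s\in(0,1]$, $0<\lambda\le\min\{\delta,r\}/C_0$, and $\eta\le s\lambda^4/n$. Suppose that the game is $(\delta,r)$-regular and that $(x_0,y_0,q_0)$ is a $(J_0,s,2\eta)$-certificate. Then for every $\eta$-response rule $R$ there are $x_1$ and $y_1\in R(x_1)$ with
$$\|x_1-x_0\|_1+\|y_1-y_0\|_1\le C_0r.$$

The third step shows that obstructions are rare. Condition (O2) says that $\rho$ is nearly affine on a segment. A general concave function can have infinitely many flat pieces, but they can always be covered economically.

**Lemma 3 (Covering the flat pieces).** For every $\gamma\in(0,1]$ there are finitely many compact convex sets $Z_\ell\subset\mathbb R^K$ and points $q_\ell\in\Delta_K$ with the following properties. Each $Z_\ell$ contains a ball of radius $\gamma$, and $\sum_\ell\operatorname{vol}Z_\ell\le C$. Whenever $z,z'\in[-1,1]^K$ and $q\in\Delta_K$ satisfy $D(z,q),D(z',q)\le\gamma^2/2$, some $\ell$ has $z,z'\in Z_\ell$ and $|q-q_\ell|\le4\gamma$.

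**Lemma 4 (Obstructions are rare).** Let $|I|=a\le a_0$, $|J|=b\le2K+1$, and $\delta,r\in(0,1]$. The payoff arrays in $[0,1]^{I\times J\times K}$ that admit a $(\delta,r)$-obstruction have Lebesgue measure at most
$$C\,r^{-a}\,\delta^{1/(2(a+b+K))}.$$
Moreover, a $\phi$-smoothed game fails to be $(\delta,r)$-regular with probability at most $C(n\phi/r)^C\delta^{1/C}$.

*Proof of Theorem 1.* Since $N\ge4$, every constant depending on $K$ is bounded by a fixed power of $N$. Choose the following in order, each as $N$ raised to a negative integer depending only on $K$:

- $r$, so that $C_0r\le\epsilon/4$;
- $s$, so that the failure probability in Lemma 1 is at most $\epsilon/2$;
- $\delta$, so that the failure probability in Lemma 4 is at most $\epsilon/2$;
- $\lambda\le\min\{\delta,r\}/C_0$;
- $\eta=N^{-C_K}\le\min\{s\lambda^4/n,\epsilon/4\}$.

Let $\mathcal E$ be the event that the game is $(\delta,r)$-regular and has a $(J,s,\eta)$-certificate with leader utility at least $V_\eta-\epsilon/4$. Its probability is at least $1-\epsilon$. On $\mathcal E$, Lemma 2 and the Lipschitz property of $U_L$ give
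$$V_\eta-\epsilon/2\le V(R)\le V_\eta$$
for every $\eta$-response rule $R$. This includes $R=BR_0$, whose value is $V^+$. ∎

## 5 Hardness of Approximation

Before giving the algorithm, we record why it needs both of its restrictions.

**Proposition 1 (Smoothing is needed).** Let $K=2$ and $\rho_F(z)=\min\{z_1,z_2\}$, which is $\mathrm{CVaR}_{1/2}$ for equally likely states. For worst-case rational payoffs, it is NP-hard to distinguish $V^+=1$ from $V^+=0$.

**Proposition 2 (A bound on $K$ is needed).** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm with running time polynomial in $n,K,\phi,1/\epsilon$ estimates $V^+$ within $\epsilon$, with probability at least $1-\epsilon$, in all $\phi$-smoothed games with entropic utilities.

Proposition 2 holds because the reduction in [13] tolerates inverse-polynomial noise.

## 6 Equilibrium Computation

An *evaluation oracle* for $\rho_\nu$ receives a rational $z\in[0,1]^K$ and $h>0$, and returns $\rho_\nu(z)$ within $h$. Once $y$, $q$, and the two reward vectors are fixed, the search for a certificate is a linear program in $x$. These quantities have dimension $O(K)$, so they can be enumerated.

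Take $s$ and $\eta$ from the proof of Theorem 1, and set $h=\eta/12$. Tildes denote approximations with error at most $h$. The payoffs are rounded within $[0,1]$, and $\tilde\rho_\nu$ comes from the oracle. We compute $\tilde\alpha(q)$ by maximizing over a grid in $[0,1]^K$, using $O(h^{-K})$ oracle calls.

**Algorithm 1 (Certificate search).**

1. Enumerate all nonempty $J\subseteq A_F$ with $|J|\le2K+1$, all $y$ and $q$ in $\ell_1$-nets of mesh $h$ in $\Delta(J)$ and $\Delta_K$, and all $z_L,z_F\in(h\mathbb Z\cap[0,1])^K$.
2. For each choice, use linear programming to look for $x\in\Delta(A_L)$ with $\tilde g_L(x,y)\ge z_L$, $\tilde g_F(x,y)\ge z_F$, and
$$\tilde\alpha(q)+\tilde u(x,j,q)+s\,\mathbf 1_{\{j\notin J\}}\le\tilde\rho_F(z_F)+\eta+8h\qquad\text{for all }j\in A_F.\tag{3}$$
3. Return $(\hat x,\hat y)$ from a feasible choice with the largest $\tilde\rho_L(z_L)$. If none is feasible, return any pair.

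**Theorem 2 (Smoothed approximation scheme).** Fix $K$. Given $\phi$, $\epsilon\in(0,1/2]$, and evaluation oracles for $\rho_L$ and $\rho_F$, Algorithm 1 runs in time polynomial in $n$, $\phi$, and $1/\epsilon$. On a $\phi$-smoothed game, with probability at least $1-\epsilon$:

1. $|U_L(\hat x,\hat y)-V^+|\le\epsilon$.
2. There are a commitment $x$ and an exact best response $y\in BR_0(x)$ with
$$\|x-\hat x\|_1+\|y-\hat y\|_1\le\epsilon,\qquad U_L(x,y)\ge V^+-\epsilon.$$
3. Statement 2 also holds with $BR_0$ replaced by any $\eta$-response rule, with $\eta$ as in Theorem 1.

The returned pair need not itself be exact. As Example 1 shows, an exact pair may require a commitment at an exact tie, while the algorithm reads only $O(\log N)$ bits of each payoff.

*Proof.* The algorithm solves $n^{2K+1}h^{-O(1)}$ linear programs of polynomial size, and $1/h$ is polynomial in $N$.

Consider any feasible choice. The left side of (2) exceeds that of (3) by at most $2h$. Monotonicity and $g_F(x,y)\ge z_F-h\mathbf 1$ give $\tilde\rho_F(z_F)\le U_F(x,y)+2h$. Hence $(x,y,q)$ satisfies (2) with tolerance $\eta+12h=2\eta$. Similarly, $U_L(x,y)\ge\tilde\rho_L(z_L)-2h$.

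Now assume the event $\mathcal E$, and let $(x^\circ,y^\circ,q^\circ)$ be its certificate. Round $y^\circ,q^\circ$ to net points $y,q$, and round $\tilde g_\nu(x^\circ,y)$ down to $z_\nu$. Then $z_\nu\ge g_\nu(x^\circ,y^\circ)-3h\mathbf 1$, so $\tilde\rho_\nu(z_\nu)\ge U_\nu(x^\circ,y^\circ)-4h$. The left side of (3) at $(x^\circ,q)$ exceeds that of (2) at $(x^\circ,q^\circ)$ by at most $4h$. Thus $x^\circ$ is feasible for this choice, and
$$U_L(\hat x,\hat y)\ge V_\eta-\epsilon/4-6h\ge V^+-\epsilon/2.$$

Lemma 2 applies to the returned certificate. The graph of every $\eta$-response rule therefore has a point within distance $\epsilon/4$ of $(\hat x,\hat y)$, which proves statements 2 and 3. For the rule $BR_0$, this also gives $U_L(\hat x,\hat y)\le V^+ +\epsilon/4$, which completes statement 1. ∎

## 7 Conclusion

For a fixed number of states and smoothed follower payoffs, the optimistic value of a CUSG is stable and can be approximated in polynomial time, with high probability and for all convex-risk utilities. Inducibility is not needed for either conclusion. It remains open to determine the best dependence of the exponent on $K$, and to treat perturbations that preserve the payoff structure of security games.

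## A Missing Proofs

**Proof of Lemma 1.** Let $v_J(s)$ be the largest leader utility of a $(J,s,\eta)$-certificate, or $-1$ if there is none. Take $(x,y)$ attaining $V_\eta$. By Carathéodory's theorem in $\mathbb R^{2K}$, some response with at most $2K+1$ actions gives the same vectors $g_L$ and $g_F$. Together with any $q\in Q(x)$, it forms a certificate with margin zero. Hence $\max_Jv_J(0)\ge V_\eta$.

Fix $J$, and regard $v_J(0)$ as a function of the follower payoffs with $j\notin J$, now allowed to take any real values. These payoffs occur only on the left side of (2), with nonnegative coefficients. The function is therefore nonincreasing in each of them. It takes values in $[-1,1]$ and is upper semicontinuous by compactness. Adding $s$ to all these payoffs changes it to $v_J(s)$.

Add $s$ to one payoff at a time. Conditional on the other payoffs, each step has expected loss at most
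$$\phi\int_{\mathbb R}\big(f(t)-f(t+s)\big)\,dt\le2\phi s,$$
where $f$ is nonincreasing with values in $[-1,1]$. There are at most $Kn^2$ steps. By Markov's inequality, $v_J(0)-v_J(s)>\epsilon/4$ has probability at most $8Kn^2\phi s/\epsilon$.

A union bound over at most $n^{2K+1}$ sets gives $\max_Jv_J(s)\ge V_\eta-\epsilon/4$ with the stated probability. This exceeds $-1$, so a certificate exists. ∎

**Proof of Lemma 2.** Put $t=\lambda^2/n$ and $I_0=\{i:x_{0,i}\ge t\}$, which is nonempty. If $|I_0|\le a_0$, let $I=I_0$. Otherwise let $I$ be any subset of $I_0$ of size $a_0+1$. The set $X=x_0+t(\Delta(I)-\Delta(I))$ is a compact convex subset of $\Delta(A_L)$. Define
$$w_i(y,q)=u(i,y_0,q)-u(i,y,q_0).$$
Kakutani's theorem on $X\times\Delta(A_F)\times\Delta_K$ gives $(x_1,y_1,q_1)$ with
$$x_1\in\operatorname*{arg\,max}_{x\in X}\,x\cdot w(y_1,q_1),\qquad y_1\in R(x_1),\qquad q_1\in Q(x_1).$$
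Write $w=w(y_1,q_1)$. Then $(x_1-x_0)\cdot w=t\operatorname{osc}_{i\in I}w_i$ and $\|x_1-x_0\|_1\le2t$.

Recall that $U_F(x,y)\le u(x,y,q)+\alpha(q)$ for all $q$. Since $\Gamma(x_1,y_1,q_1)\le\eta$,
$$\alpha(q_1)+u(x_1,y_0,q_1)-u(x_1,y_1,q_0)-\alpha(q_0)\le\eta.$$
Averaging the certificate inequalities with weights $y_1$ gives
$$\alpha(q_0)+u(x_0,y_1,q_0)+s\sum_{j\notin J_0}y_{1,j}-u(x_0,y_0,q_1)-\alpha(q_1)\le2\eta.$$
The penalties cancel in the sum, which reads
$$t\operatorname{osc}_{i\in I}w_i+s\sum_{j\notin J_0}y_{1,j}\le3\eta.$$
Both $\operatorname{osc}_{i\in I}w_i$ and the mass of $y_1$ outside $J_0$ are thus at most $3\lambda^2$.

Next, $\Gamma(x_0,y_0,q_0)\le2\eta$ and $\Gamma(x_0,y_1,q_1)\le\eta+4t$. By the first line of (1), the gaps of $(y_0,q_1)$ and $(y_1,q_0)$ at $x_0$ have the same sum as these two. All four gaps are nonnegative, so each is $O(\lambda^2)$.

Let $J=\{j\in J_0:\max\{y_{0,j},y_{1,j}\}\ge\lambda\}$. By the second line of (1), every $j\in J$ is within $O(\lambda)$ of maximizing both $u(x_0,\cdot,q_0)$ and $u(x_0,\cdot,q_1)$. The same line bounds the four values of $D$ by $O(\lambda^2)$.

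Both $y_0$ and $y_1$ have mass $O(\lambda)$ outside $J$, which is less than $1/2$ when $C_0$ is large. Condition them on $J$ to obtain $y'$ and $y$, respectively. Each moves by $O(\lambda)$ in $\ell_1$. Set $q'=q_0$ and $q=q_1$. Then (O3) holds with tolerance $O(\lambda)$.

If $|I|\le a_0$, condition $x_0$ on $I=I_0$ to obtain $x$. It moves by at most $2nt=2\lambda^2$, so (O1) and (O2) also hold with tolerance $O(\lambda)$.

For large $C_0$, these tolerances are at most $\delta$. Either (R1) or (R2) then forces $|y-y'|<r$. Consequently,
$$\|x_1-x_0\|_1+\|y_1-y_0\|_1\le\sqrt{2K+1}\,r+O(\lambda)\le C_0r.\qquad∎$$

**The Moreau envelope.** The next two proofs use
$$\psi(w)=-\min_{q\in\Delta_K}\Big\{q\cdot w+\alpha(q)+\tfrac12|q|^2\Big\}$$
and the unique minimizer $\pi(w)$. The minimand is 1-strongly convex. By standard conjugate duality, $\psi$ is convex, $\nabla\psi=-\pi$ is 1-Lipschitz, and the function $f_w(p)=\psi(p)-\psi(w)-\nabla\psi(w)\cdot(p-w)$ satisfies
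$$\tfrac12|\pi(p)-\pi(w)|^2\le f_w(p)\le\tfrac12|p-w|^2.\tag{4}$$
Also $\pi(w+t\mathbf 1)=\pi(w)$. For $q\in\Delta_K$, completing the square gives
$$\tfrac12|q|^2-\psi(z-q)=\min_{q'\in\Delta_K}\Big\{q'\cdot z+\alpha(q')+\tfrac12|q'-q|^2\Big\}.$$
This minimum is at least $\rho(z)+\frac12|\pi(z-q)-q|^2$ and at most $q\cdot z+\alpha(q)$. Therefore
$$|\pi(z-q)-q|\le\sqrt{2D(z,q)},\tag{5}$$
$$0\le\psi(z-q)+q\cdot z+\alpha(q)-\tfrac12|q|^2\le D(z,q).\tag{6}$$

**Proof of Lemma 3.** Let $R_0=\sqrt K+1$. For $|w|\le R_0$, define
$$S(w)=\{v:|v|\le R_0,\ f_w(w+v)\le\gamma^2,\ f_w(w-v)\le\gamma^2\}.$$
This set is compact, convex, and symmetric. By (4), it contains the ball of radius $\gamma$ about the origin.

Choose a maximal family of points $w_\ell$ with $|w_\ell|\le R_0$ for which the sets $w_\ell+\frac12S_\ell$ are disjoint, where $S_\ell=S(w_\ell)$. These sets lie in the ball of radius $2R_0$. Hence the family is finite and $\sum_\ell\operatorname{vol}S_\ell\le C$. Put
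$$q_\ell=\pi(w_\ell),\qquad Z_\ell=w_\ell+q_\ell+20S_\ell.$$

Fix $w$ with $|w|\le R_0$. By maximality, $w+\frac12S(w)$ meets some $w_\ell+\frac12S_\ell$ at a point $p$. Two applications of (4) give $|\pi(w)-q_\ell|\le2\sqrt2\gamma\le3\gamma$. We claim that
$$w+S(w)\subseteq w_\ell+16S_\ell.\tag{7}$$

The function $A=f_{w_\ell}-f_w$ is affine. It is at least $-\gamma^2$ on $w+S(w)$, and $A(p)\le\gamma^2$. For $v\in S(w)$, both $p+v/2$ and $p-v/2$ lie in $w+S(w)$. Thus
$$A(p+v/2)=2A(p)-A(p-v/2)\le3\gamma^2,$$
and so $f_{w_\ell}(p+v/2)\le4\gamma^2$. Symmetry of $S_\ell$ gives $f_{w_\ell}(2w_\ell-p)\le\gamma^2$. Averaging these two points yields $f_{w_\ell}(w_\ell+v/4)\le\frac52\gamma^2$. Since $f_{w_\ell}(w_\ell)=0$, convexity gives $f_{w_\ell}(w_\ell+v/10)\le\gamma^2$. The same holds for $-v$, so $S(w)\subseteq10S_\ell$. Now (7) follows from $w+S(w)\subseteq p+\frac32S(w)$.

Given $z,z',q$ as in the lemma, take $w=(z+z')/2-q$ and $v=(z'-z)/2$. By (6),
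$$f_w(w+v)+f_w(w-v)=\psi(w+v)+\psi(w-v)-2\psi(w)\le\gamma^2,$$
so $v\in S(w)$. Convexity of $D(\cdot,q)$ and (5) give $|\pi(w)-q|\le\gamma$. Hence $|q-q_\ell|\le4\gamma$, and in particular $q\in q_\ell+4S_\ell$. Together with (7), this places $z=w-v+q$ and $z'=w+v+q$ in $Z_\ell$. ∎

**Proof of Lemma 4.** There is no obstruction if $b=1$, so let $m=b-1\ge1$. Put
$$\beta=\sqrt\delta,\qquad\gamma=\beta^{1/(a+b+K)}.$$
We must bound the measure by $C\gamma r^{-a}$. This is trivial unless $\gamma\le r/4$, which we assume. Then $\beta\le\gamma/64$ and $\delta\le\gamma^2/2$.

Let $H_J\subset\mathbb R^J$ and $H_K\subset\mathbb R^K$ be the hyperplanes of vectors summing to one. Volumes are taken in the relevant affine space, with counting measure in dimension zero. Fix $i_0\in I$. For $\hat x\in\Delta(I)$, the substitution
$$(M_i)_{i\in I}\longmapsto\Big(\sum_i\hat x_iM_i,\ (M_i-M_{i_0})_{i\ne i_0}\Big)\tag{8}$$
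preserves volume, whether the $M_i$ are vectors or matrices.

We split the obstructions into two cases. In each, one obstruction produces many nearby test points, while a fixed test point fits few payoff arrays. Fubini's theorem then bounds the measure.

*Case 1: obstructions with $|q-q'|\le\gamma$.* Write the payoffs as $u^0_{ijk}+M_{ij}+c_k$, with $M\in[0,1]^{I\times J}$ and $c\in[0,1]^K$. The measure of the bad arrays equals the integral, over $u^0\in[-2,1]^{I\times J\times K}$, of the measure of the bad pairs $(M,c)$. It suffices to bound the latter for fixed $u^0$.

Let $g^0$ be the reward map of $u^0$. Then $g^0(x,y)+c=g(x,y)-(x^\top My)\mathbf 1$. For a bad pair, this vector lies in $[-1,1]^K$ and has the same value of $D$ as $g(x,y)$. By (O2) and Lemma 3, some $\ell$ satisfies $|q-q_\ell|\le4\gamma$, and $Z_\ell$ contains both $g^0(x,y)+c$ and $g^0(x,y')+c$.

Let $Z'_\ell$ be the closed $C_1\gamma$-neighborhood of $Z_\ell$. Because $Z_\ell$ is convex and contains a ball of radius $\gamma$, we have $\operatorname{vol}Z'_\ell\le(1+C_1)^K\operatorname{vol}Z_\ell$. Define the convex set
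$$P_\ell(\hat x,c)=\{\hat y\in H_J:|\hat y|\le2,\ g^0(\hat x,\hat y)+c\in Z'_\ell\}.$$
For a large enough constant $C_1$, it contains the $\gamma$-balls in $H_J$ around $y$ and $y'$ whenever $|\hat x-x|\le\gamma$.

A test point is a triple $(\ell,\hat x,v)$, where $\hat x\in\Delta(I)$ and $v\in\mathbb R^J$ has sum zero and $|v|\ge r/4$. It *fits* $(M,c)$ if
$$\operatorname{osc}_{j}u(\hat x,j,q_\ell)\le C_2\gamma,\qquad\operatorname{osc}_{i}u(i,v,q_\ell)\le C_2\gamma,\tag{9}$$
$$v\in P_\ell(\hat x,c)-P_\ell(\hat x,c).\tag{10}$$

Condition (O3) and $|q-q'|\le\gamma$ imply $\operatorname{osc}_iu(i,y'-y,q)=O(\gamma)$. Take the index $\ell$ above, any $\hat x$ within $\gamma$ of $x$, and any sum-zero $v$ within $\gamma$ of the segment from $(y'-y)/2$ to $y'-y$. For a large enough constant $C_2$, this test point fits. The test points fitting a bad pair therefore have volume at least
$$\gamma^{a-1}\cdot r\gamma^{m-1}/C.\tag{11}$$

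Conversely, fix a test point. Conditions (9) do not involve $c$, and (10) does not involve $M$. In the coordinates (8), the first condition in (9) confines $\hat x^\top M$ to a set of measure $O(\gamma^m)$. The second confines each of the $a-1$ row differences to a slab of width $O(\gamma/r)$. So (9) holds on a set of $M$ of measure at most $C\gamma^m(\gamma/r)^{a-1}$.

For (10), the Rogers–Shephard inequality [12] states that $\operatorname{vol}(P-P)\le\binom{2m}{m}\operatorname{vol}P$ for compact convex $P\subset\mathbb R^m$. Integrating over $c$ first in the definition of $P_\ell$ then gives
$$\int\operatorname{vol}\big(P_\ell(\hat x,c)-P_\ell(\hat x,c)\big)\,dc\le C\int\operatorname{vol}P_\ell(\hat x,c)\,dc\le C\operatorname{vol}Z_\ell.$$

Sum over $\ell$ and integrate over $\hat x$. The total measure of fitting combinations is at most $C\gamma^{m+a-1}r^{1-a}$. Dividing by (11) bounds the measure in this case by $C\gamma r^{-a}$.

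*Case 2: obstructions with $|q-q'|\ge\gamma$.* Here $K\ge2$, and we work at the finer scale $\beta$. A test point is a tuple
$$(\hat x,\hat y,\hat y',\hat q,\hat q')\in\Delta(I)\times H_J^2\times H_K^2$$
whose components have norm at most $2$, with $|\hat y-\hat y'|\ge r/6$ and $|\hat q-\hat q'|\ge\gamma/6$. Define
$$W(\hat q)=\{z\in\mathbb R^K:|\pi(z-\hat q)-\hat q|\le C_3\beta\}.$$
The test point *fits* an array if
$$\operatorname{osc}_ju(\hat x,j,\hat q)\le C_3\beta,\qquad\operatorname{osc}_ju(\hat x,j,\hat q')\le C_3\beta,\tag{12}$$
$$g(\hat x,\hat y)\in W(\hat q),\qquad g(\hat x,\hat y')\in W(\hat q'),\tag{13}$$
$$\operatorname{osc}_i\big[u(i,\hat y',\hat q)-u(i,\hat y,\hat q')\big]\le C_3\beta.\tag{14}$$

Given an obstruction, put $(y_t,q_t)=(1-t)(y,q)+t(y',q')$ for $t\in[0,1]$. By convexity in each argument, (O1) and (O2) hold at every $(y_t,q_t)$. Direct expansion gives
$$y_{t'}\otimes q_t-y_t\otimes q_{t'}=(t'-t)\,(y'\otimes q-y\otimes q'),$$
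so (O3) holds for any two points of this segment.

Take $\hat x$ within $\beta$ of $x$. Take $(\hat y,\hat q)$ within $\beta$ of the first third of the segment, and $(\hat y',\hat q')$ within $\beta$ of its last third. This is a test point because $\beta\le\gamma/64$. By (5) and the Lipschitz property of $\pi$, it fits for a large enough constant $C_3$. The space $H_J\times H_K$ has dimension $m+K-1$, so the fitting test points have volume at least
$$\beta^{a-1}\big(r\beta^{m+K-2}\big)^2/C.\tag{15}$$

Conversely, fix a test point and apply (8) to the matrices $u(i,\cdot,\cdot)$. The matrix $T=\hat y'\otimes\hat q-\hat y\otimes\hat q'$ satisfies $T\mathbf 1=\hat y'-\hat y$, so its norm is at least $r/C$. Condition (14) therefore confines the $a-1$ differences to a set of measure $O((\beta/r)^{a-1})$.

It remains to bound the measure of the matrices $G=u(\hat x,\cdot,\cdot)$ satisfying (12) and (13). Choose orthonormal $v_1,\dots,v_{m-1}\in\mathbb R^J$ orthogonal to $\mathbf 1$ and to $\hat y'-\hat y$. Use the bounded coordinates
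$$z=G^\top\hat y,\qquad z'=G^\top\hat y',\qquad G^\top v_1,\ \dots,\ G^\top v_{m-1}.$$
Their Jacobian has absolute value $(|\hat y'-\hat y|/\sqrt b)^K\ge r^K/C$.

By (12), each $G^\top v_l$ has inner product $O(\beta)$ with both $\hat q$ and $\hat q'$. These two vectors span a parallelogram of area at least $\gamma/C$. Each $G^\top v_l$ thus lies in a set of measure $O(\beta^2/\gamma)$.

The sets $W(\hat q)$ are invariant under translation along $\mathbf 1$. Let $C_4$ bound $|z|$ and $|z'|$, and let $\mu(\hat q)$ be the $(K-1)$-dimensional volume of
$$\{z\in W(\hat q):\mathbf 1\cdot z=0,\ |z|\le C_4\}.$$
By (13), $z$ lies in a set of measure $O(\mu(\hat q))$. Condition (12) also gives $|(z'-z)\cdot\hat q|=O(\beta)$. Every line parallel to $\mathbf 1$ meets this slab in length $O(\beta)$, since $\mathbf 1\cdot\hat q=1$. For given $z$, the vector $z'$ therefore lies in a set of measure $O(\beta\mu(\hat q'))$.

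To integrate $\mu$, substitute $w=z-\hat q$. The variable $w$ is bounded, and for fixed $w$ the point $\hat q\in H_K$ must lie within $C_3\beta$ of $\pi(w)$. Hence $\int\mu(\hat q)\,d\hat q=O(\beta^{K-1})$.

The total measure of fitting combinations is now at most
$$C\,(\beta/r)^{a-1}\,r^{-K}\,(\beta^2/\gamma)^{m-1}\,\beta\cdot\beta^{2(K-1)}.$$
Dividing by (15) and using $r\ge\gamma$ bounds the measure in this case by
$$C\beta\,r^{-(a+K+1)}\gamma^{-(m-1)}\le C\beta\gamma^{-(a+b+K-1)}=C\gamma.$$
This proves the first assertion.

*Regularity.* Suppose that (R2) fails on $(I,J)$. The matrix $T=y'\otimes q-y\otimes q'$ has norm at least $r/\sqrt K$. Its inner product with each of the $a_0\ge|J|K$ differences $u(i,\cdot,\cdot)-u(i_0,\cdot,\cdot)$ is at most $\delta$ in absolute value. The first $|J|K$ differences thus form the rows of a square matrix with least singular value $O(\delta/r)$. Some row is then within $O(\delta/r)$ of the span of the others. By Fubini's theorem, such arrays have measure $O(\delta/r)$.

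Conditions (R1) and (R2) involve at most $n^C$ pairs $(I,J)$. Each depends on a subarray whose joint density is at most $\phi^C$. A union bound gives the second assertion. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $\phi=1$ and $\epsilon=2^{-l}$ for $l=1,2,\dots$, and put $\eta_l=(n2^l)^{-C_K}$. By the Borel–Cantelli lemma, almost every $u_F$ satisfies its conclusion for all large $l$. For $\eta\in(\eta_{l+1},\eta_l]$, every $\eta$-response rule is an $\eta_l$-response rule. Its error is therefore at most $2^{-l}\le2n\eta^{1/C_K}$. ∎

**Proof of Proposition 1.** Given a 3-CNF formula, introduce $\theta\in[0,1]$, a variable $b_i\in[0,1]$ for each Boolean variable, and variables $b_{il}\ge0$ for $l<i$. Impose
$$b_{il}\le b_i,\qquad b_{il}\le b_l,\qquad b_{il}\ge b_i+b_l-1.$$
These force $b_{il}=b_ib_l$ whenever $b_l\in\{0,1\}$. Put
$$h_i=\theta-2\sum_{l<i}3^{-l}b_l,\qquad h'_i=\theta b_i-2\sum_{l<i}3^{-l}b_{il},$$
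and impose $h'_i\ge2\cdot3^{-i}b_i$ and $h_i-h'_i\le3^{-i}(1-b_i)$. Finally, require the literals of each clause to sum to at least one.

If $b_1,\dots,b_{i-1}$ are binary, then $h'_i=b_ih_i$. A fractional $b_i$ would force both $h_i\ge2\cdot3^{-i}$ and $h_i\le3^{-i}$. By induction, every solution is a satisfying assignment. Conversely, a satisfying assignment extends to a solution with $\theta=2\sum_l3^{-l}b_l$.

Each inequality, including the bounds on $b$, has the form $\theta A_j(b)+(1-\theta)A'_j(b)\le0$ with $A_j,A'_j$ affine. Let $d$ be the number of variables $b_i$ and $b_{il}$. Give the leader one action for each of them and one dummy action. Set each variable equal to $d$ times the probability of its action. Then $A_j,A'_j$ become linear in $x$, and every point of $[0,1]^d$ is represented.

The follower has an action $0$ paying $1/2$ in both states. For each inequality it has an action paying $(\frac12+\kappa A_j,\frac12+\kappa A'_j)$, where $\kappa>0$ has polynomial bit length and keeps the payoffs in $[0,1]$. The leader receives $1$ against action $0$ and $0$ otherwise.

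If the system has a solution, then $q=(\theta,1-\theta)$ shows that no response to the corresponding commitment earns more than $1/2$. Action $0$ is a best response, so $V^+=1$. Otherwise, for every $x$ and $q$, some action $j$ has $u(x,j,q)>1/2$. By (1) with $q\in Q(x)$, no best response uses action $0$, so $V^+=0$. ∎

**Proof of Proposition 2.** The proof of [13, Theorem 2] shows that estimating $V^+$ within some absolute constant $\epsilon_0\in(0,1/2)$ is NP-hard for games of the following form. There are $K=n_F$ equally likely states, and both players use entropic utility with parameter $1$. The follower's payoffs lie in $[11/24,73/96]$, and $g_{F,k}(x,y)=\frac12+\frac14y_k-d_k(x)$ for linear functions $d_k$.

In a direction $v$ with sum zero, the second derivative of $U_F(x,\cdot)$ is $-\frac1{16}\operatorname{Var}_q(v)$, where $q$ is the vector of entropic weights. Every $q_k$ is at least $1/(eK)$, so $U_F(x,\cdot)$ is $1/(16eK)$-strongly concave.

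Perturb each follower payoff independently and uniformly within $\pm\sigma$. A best response in the perturbed game is a $2\sigma$-best response in the original one. By strong concavity, it is within $\ell_1$ distance $14K\sqrt\sigma$ of the original response.

For $\sigma=(\epsilon_0/(28K))^2$, the value changes by at most $\epsilon_0/2$, and the game is $\phi$-smoothed with $\phi=1/(2\sigma)$ polynomial in $K$. Run the assumed algorithm with $\epsilon=\epsilon_0/2$, sampling payoff bits as they are read. This solves an NP-hard problem in randomized polynomial time with success probability at least $3/4$. ∎
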